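# Eigenvalues of Dunkl's Intertwining Operator: Two-Sided Estimates in All Degrees and the Freezing Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andraus, Katori and Miyashita expressed the type-$A$ intertwining operator $V_k$ on symmetric polynomials through Jack functions, computed its limit as $k\to\infty$, and proposed studying its eigenvalues. We treat this problem on all polynomials, for every finite reflection group and every multiplicity $k\ge0$. We prove that, in weighted Fock norms, $V_k$ acts like division by $\prod_{\alpha>0}(1+|\alpha\cdot z|^2)^{k(\alpha)}$. This determines every eigenvalue in every degree up to constant factors that depend only on the root system and on $k$. For large degree we obtain the exact limiting eigenvalue distribution. For fixed degree and positive multiplicity we find the leading term of every eigenvalue in the freezing regime. For type $A$ with $N$ particles and fixed degree, we give a product formula for all eigenvalues with relative error $O(N^{-1/2})$, uniformly in $k\ge0$.

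## 1. Introduction

Dyson's Brownian motion model with parameter $\beta=2k$ is the symmetric part of the Dunkl process of type $A$. The generator of that process is $\frac12\sum_iT_i^2$, where

$$T_if(x)=\frac{\partial f}{\partial x_i}(x)+k\sum_{j\ne i}\frac{f(x)-f(\sigma_{ij}x)}{x_i-x_j}\tag{1}$$

and $\sigma_{ij}$ exchanges two coordinates. Dunkl's intertwining operator [2] is the degree-preserving linear map on polynomials with $V_k1=1$ and $T_iV_k=V_k\partial_i$. It is defined for every finite reflection group. Up to elementary factors, the transition density of the process is the Dunkl kernel $E_k(x,y)=V_ke^{x\cdot y}$.

The main theorem of Andraus, Katori and Miyashita [1, Theorem 2] gives the matrix of the type-$A$ operator on symmetric polynomials as a sum over Jack functions. They deduce that, as $k\to\infty$, only a power of $x_1+\dots+x_N$ survives in each degree [1, Theorem 3]. In their concluding remarks they propose finding the eigenvalues and eigenfunctions of $V_k$, in order to make the formula more informative.

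Other descriptions of $V_k$ are available. In type $A$ there are expansions in non-symmetric Jack polynomials [4, 5] and Sawyer's recursive integral [6]. Dihedral groups are treated in [7]. For general groups, $V_k$ is represented by probability measures [8], whose absolute continuity is studied in [9]. Pointwise asymptotics and bounds for $E_k$ appear in [10, 11, 12], and strong coupling limits for general root systems in [13]. The large-$N$ behaviour of the Taylor coefficients of the symmetrized kernel is found in [14, 15]. These results do not diagonalize $V_k$. To our knowledge, its spectrum has so far been accessible only for products of rank-one systems and in low degrees.

Our main result, specialized to type $A$, is that

$$\langle V_kf,f\rangle\asymp\int_{\mathbb C^N}\frac{|f(z)|^2\,e^{-|z|^2}}{\prod_{i<j}(1+|z_i-z_j|^2)^k}\,dz\tag{2}$$

for all polynomials $f$. Here $\langle\cdot,\cdot\rangle$ is the Fock inner product, and the constants depend only on $N$ and $k$. Thus the intertwining operator of a gas on the line is governed by a regularized Coulomb weight in the plane.

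Section 2 fixes notation. In Section 3 we write $V_k$, for any reflection group, as a combination of positive operators that do not depend on $k$ (Theorem 1). In Section 4.1 we prove the general form of (2), identify the range of $V_k$ (Theorem 2), and estimate every eigenvalue from both sides (Theorem 3). After an example in Section 4.2, we find the exact large-degree asymptotics in Section 4.3 (Theorem 4). Section 5 treats the freezing regime in fixed degree, first for any group (Theorem 5) and then for many particles in type $A$ (Theorem 6).

Several tools are borrowed. Theorem 1 reorganizes Dunkl's recursion [2, 3], which has also been iterated in [17]. In type $A$ its commuting operators are essentially the Murphy elements of the partition algebra [18]. We use Guichardet's model of Fock space [19] and a differential system on the group similar to that of [10]. The remaining techniques are coherent states and trace estimates for Toeplitz operators [20, 21], conjugation by slowly varying weights [22], and a covering argument from the theory of bounded mean oscillation [23]. Mapping theorems of the type (13) below are known for Toeplitz operators [24].

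## 2. Dunkl Operators and Fock Spaces

### 2.1. Dunkl operators

Let $N\ge2$, and let $R\subset\mathbb R^N$ be a non-empty reduced root system with $\alpha\cdot\alpha=2$. It need not be crystallographic or span $\mathbb R^N$. The dot denotes the bilinear product, also on $\mathbb C^N$. Write $R_+$ for the positive roots, $\sigma_\alpha$ for the reflections and $W$ for the group they generate. Let $k:R\to[0,\infty)$ be $W$-invariant, and put $\gamma=\sum_{\alpha}k(\alpha)$. Sums and products over $\alpha$ always run over $R_+$.

The Dunkl operators are

$$T_\xi f=\partial_\xi f+\sum_\alpha k(\alpha)(\alpha\cdot\xi)\frac{f-\sigma_\alpha f}{\alpha\cdot x},\qquad \xi\in\mathbb C^N.\tag{3}$$

Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$, and $D_n=\dim\mathcal P_n$. There is a unique linear bijection $V_k$ preserving each $\mathcal P_n$ with $V_k1=1$ and $T_\xi V_k=V_k\partial_\xi$ [2]. Put $F_n(x,y)=V_k[(x\cdot y)^n]$, where $V_k$ acts on $x$, so that $E_k=\sum_nF_n/n!$.

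We will use the following central element of the group algebra, and its value on an irreducible character $\chi$:

$$L=\sum_\alpha k(\alpha)(1-\sigma_\alpha),\qquad c_k(\chi)=\sum_\alpha k(\alpha)\Big(1-\frac{\chi(\sigma_\alpha)}{\chi(1)}\Big)\in[0,2\gamma].\tag{4}$$

Since $\sum_ix_iT_i=\sum_ix_i\partial_i+L$, the intertwining property gives

$$(n+L)F_n=n\,(x\cdot y)F_{n-1}.\tag{5}$$

### 2.2. Weighted Fock norms

In Sections 2–4 and Appendices A and B, constants depend only on $N$, $R$, $k$ and the weight or exponent under discussion. In particular, they never depend on the degree. The symbol $\asymp$ means that the ratio of the two sides lies between two such positive constants.

Let $d\mu=\pi^{-N}e^{-|z|^2}dz$ on $\mathbb C^N$ and $\langle f,q\rangle=\int f\bar q\,d\mu$, with norm $\|\cdot\|$. Define

$$\omega(z)=\prod_\alpha(1+|\alpha\cdot z|^2)^{k(\alpha)},\qquad \|f\|_s^2=\int|f|^2\omega^s\,d\mu,\qquad d(z,z')=\min_{g\in W}|gz-z'|.\tag{6}$$

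Let $\mathcal F_s$ be the space of entire functions with $\|f\|_s<\infty$. Homogeneous components are orthogonal in $\mathcal F_s$, so polynomials are dense in it.

We have $e^{-d(z,z')^2/16}\le\sum_ge^{-|gz-z'|^2/16}$. Hence any kernel bounded by $e^{-d(z,z')^2/16}$ defines an operator of norm at most $C$ on $L^2(dz)$. We refer to this fact as *Schur's test*.

Call a positive continuous weight $m$ *admissible* if it is invariant under $W$, complex conjugation and multiplication by unit scalars, and satisfies

$$m(z)\le C(1+|z-z'|)^Cm(z').$$

By invariance, $|z-z'|$ may be replaced here by $d(z,z')$. The weights $\omega$ and $m_0=\sum_\alpha(1+|\alpha\cdot z|^2)^{-1}$ are admissible, as are products and real powers of admissible weights.

For $n\ge1$ and a unit vector $\zeta\in\mathbb C^N$, let $u_\zeta=(\zeta\cdot x)^n/\sqrt{n!}$. This is a unit vector in $\mathcal P_n$, and $\langle f,u_\zeta\rangle=\sqrt{n!}\,f(\bar\zeta)$ for $f\in\mathcal P_n$. Let $d\zeta$ be the uniform probability measure on the unit sphere, or on projective space, and put

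$$d_n\zeta=D_n\,d\zeta,\qquad \delta(\zeta,\zeta')=\sqrt n\min_{|c|=1}|\zeta-c\zeta'|.$$

A $\delta$-ball of radius $r\le\sqrt{2n}$ has $d_n\zeta$-measure $\asymp r^{2N-2}$. The irreducibility of $\mathcal P_n$ under $U(N)$ and a direct calculation give, respectively,

$$\operatorname{tr}A=\int\langle Au_\zeta,u_\zeta\rangle\,d_n\zeta,\qquad |\langle u_\zeta,u_{\zeta'}\rangle|=|\zeta\cdot\bar\zeta'|^n\le e^{-\delta(\zeta,\zeta')^2/2},\tag{7}$$

where $A$ is any operator on $\mathcal P_n$. For admissible $m$ and $f\in\mathcal P_n$ we also have

$$\int|f|^2m\,d\mu\asymp\int|\langle f,u_\zeta\rangle|^2m(\sqrt n\zeta)\,d_n\zeta,\qquad \int|u_\zeta|^2m\,d\mu\asymp m(\sqrt n\zeta).\tag{8}$$

Indeed, in polar coordinates the first relation becomes an equality when $m(\sqrt n\zeta)$ is replaced by $\mathbb E\,m(\sqrt X\zeta)$, where $X$ is a gamma variable of shape $n+N$. The moments of $\sqrt X-\sqrt n$ are bounded in $n$, so these two quantities are comparable. The second relation follows from the first, because $\delta(\zeta,\zeta')$ has bounded moments under the probability measure $|\langle u_\zeta,u_{\zeta'}\rangle|^2d_n\zeta'$.

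## 3. The Intertwining Operator

Let $\mathbb T_n=(\mathbb C^N)^{\otimes n}$, and define $S:\mathbb T_n\to\mathcal P_n$ by

$$S(y_1\otimes\dots\otimes y_n)=\frac1{\sqrt{n!}}\prod_j(y_j\cdot x).$$

Then $SS^*=1$, and $S^*S$ is the symmetrizer.

For an element $a$ of the group algebra, let $a^{[j]}$ denote its diagonal action on the first $j$ tensor factors. If $a$ is central, then $a^{[j]}$ commutes with $g^{[l]}$ for all $g\in W$ and $l\ge j$. For a sequence $\boldsymbol\chi=(\chi_1,\dots,\chi_n)$ of irreducible characters, with central idempotents $P_{\chi_j}$, set

$$P_{\boldsymbol\chi}=\prod_jP_{\chi_j}^{[j]},\qquad \Pi_{\boldsymbol\chi}=SP_{\boldsymbol\chi}S^*.$$

The $P_{\boldsymbol\chi}$ are mutually orthogonal projections with sum $1$. Hence the $\Pi_{\boldsymbol\chi}$ are positive semidefinite and have sum $1$. They do not depend on $k$.

**Theorem 1.** *On $\mathcal P_n$,*

$$V_k=S\prod_{j=1}^n\Big(1+\frac{L^{[j]}}j\Big)^{-1}S^*=\sum_{\boldsymbol\chi}\Big(\prod_{j=1}^n\frac j{j+c_k(\chi_j)}\Big)\Pi_{\boldsymbol\chi}.\tag{9}$$

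*In particular, $V_k$ is self-adjoint. Its eigenvalues $\Lambda_{n,1}\ge\dots\ge\Lambda_{n,D_n}$ lie in $(0,1]$ and are non-increasing in each multiplicity.*

*Proof.* The map $S$ is $W$-equivariant. Induction with (5) therefore gives

$$F_n(\cdot,y)=\sqrt{n!}\,S\prod_j(1+L^{[j]}/j)^{-1}y^{\otimes n}.$$

We have $S^*(x\cdot y)^n=\sqrt{n!}\,y^{\otimes n}$, and the powers $(x\cdot y)^n$ span $\mathcal P_n$. This proves the first equality. The second follows from $L^{[j]}P_{\boldsymbol\chi}=c_k(\chi_j)P_{\boldsymbol\chi}$. The last assertions follow from the min–max principle. ∎

We also need a continuous version of (9). Let $\Delta_n(t)=\{0<t_1<\dots<t_n<t\}$, and on this simplex define the positive matrix

$$G_t=\prod_{j=1}^n(t_{j+1}/t_j)^{L^{[j]}},\qquad t_{n+1}=t.$$

Taking the ratios $t_j/t_{j+1}$ as integration variables gives

$$\int_{\Delta_n(1)}G_1^{-1}\,dt_1\cdots dt_n=\prod_{j=1}^n(j+L^{[j]})^{-1}.\tag{10}$$

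Let $G\ge1$ be the operator of multiplication by $G_1$ on $\mathfrak H=\bigoplus_nL^2(\Delta_n(1);\mathbb T_n)$. For a step function $a:(0,1)\to\mathbb C^N$, let $\mathbf e(a)\in\mathfrak H$ have components $a(t_1)\otimes\dots\otimes a(t_n)$. For $f\in\mathcal P_n$, let $\iota f$ be the constant function $\sqrt{n!}\,S^*f$, and extend $\iota$ linearly. Then

$$\langle V_kf,q\rangle=\langle G^{-1}\iota f,\iota q\rangle,\qquad \langle\iota f,\mathbf e(a)\rangle=f(\bar z)\quad\text{if }\int_0^1a=z.\tag{11}$$

The first identity follows from (9) and (10). The second is checked on $f=(x\cdot y)^n/n!$, for which $\iota f=y^{\otimes n}$. For constant functions, (11) gives $\langle G^{-1}\mathbf e(z),\mathbf e(z')\rangle=E_k(\bar z',z)$.

The second identity involves only the mean of $a$. The freedom to choose the rest of the path is what produces lower bounds for $V_k$.

## 4. The Eigenvalues of $V_k$

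### 4.1. Theorems

**Theorem 2.** *Let $k\ge0$. For all polynomials $f$,*

$$\langle V_kf,f\rangle\asymp\|f\|_{-1}^2,\qquad \langle V_k^{-1}f,f\rangle\asymp\|f\|_1^2.\tag{12}$$

*Moreover, for each real $s$,*

$$\|V_kf\|_{s+2}\asymp\|f\|_s,\tag{13}$$

*and $V_k$ extends to an isomorphism of $\mathcal F_s$ onto $\mathcal F_{s+2}$.*

*Proof.* For $\varepsilon=\pm1$, Lemma 7 in Appendix A provides step functions $a_z$ with mean $z$ such that

$$|\langle G^\varepsilon\mathbf e(a_z),\mathbf e(a_{z'})\rangle|\le C\,e^{(|z|^2+|z'|^2)/2}\,\big(\omega(z)\omega(z')\big)^{\varepsilon/2}\,e^{-d(z,z')^2/8}.\tag{14}$$

For $\varepsilon=-1$ these functions are constant, so (14) is a bound for the Dunkl kernel.

We begin with the upper bounds. The reproducing formula gives $V_kf(x)=\int E_k(x,\bar z)f(z)\,d\mu(z)$. By (14) and Schur's test, every admissible weight $m$ satisfies

$$\int|V_kf|^2m\,d\mu\le C\int|f|^2m\,\omega^{-2}\,d\mu.\tag{15}$$

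This is the upper bound in (13). It also gives $\langle V_kf,f\rangle\le\|V_kf\|_1\|f\|_{-1}\le C\|f\|_{-1}^2$.

Next take $\varepsilon=1$ and put

$$\psi_z=\omega(z)^{-1/2}e^{-|z|^2/2}\,G^{1/2}\mathbf e(a_z).$$

By (14) and Schur's test, $\|\int\varphi(z)\psi_z\,dz\|^2\le C\int|\varphi|^2dz$ for bounded, compactly supported $\varphi$. By duality, $\int|\langle\Xi,\psi_z\rangle|^2dz\le C\|\Xi\|^2$ for all $\Xi\in\mathfrak H$. For $\Xi=G^{-1/2}\iota f$, the identities (11) turn this into

$$\|f\|_{-1}^2\le C\langle V_kf,f\rangle.$$

This proves the first relation in (12). By the Cauchy–Schwarz inequality it also gives $\|V_kq\|_1\ge c\|q\|_{-1}$ for all polynomials $q$.

To transfer this lower bound to any $s$, let $\rho\ge1$ and

$$\vartheta(z)=\prod_\alpha(\rho^2+|\alpha\cdot z|^2)^{(s+1)k(\alpha)/2}.$$

The function $\log\vartheta$ is $W$-invariant and has Lipschitz constant $O(1/\rho)$. Hence

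$$|\vartheta(x)/\vartheta(z)-1|\le C\rho^{-1}e^{Cd(x,z)},$$

with $C$ independent of $\rho$. Let $q(x)=\int e^{x\cdot\bar z}\vartheta(z)f(z)\,d\mu(z)$. This is a polynomial, because $\vartheta$ is invariant under unit scalars.

The functions $\vartheta f-q$ and $\vartheta V_kf-V_kq$ are obtained by integrating $\vartheta f$ against $e^{x\cdot\bar z}$ and $E_k(x,\bar z)$ respectively, each multiplied by $\vartheta(x)/\vartheta(z)-1$. Schur's test gives

$$\|\vartheta f-q\|_{-1}+\|\vartheta V_kf-V_kq\|_1\le C\rho^{-1}\|\vartheta f\|_{-1}.$$

Therefore $\|\vartheta V_kf\|_1\ge(c-C/\rho)\|\vartheta f\|_{-1}$. Fix $\rho$ large. Since $\vartheta^2\asymp\omega^{s+1}$, this is the lower bound in (13).

The isomorphism follows because $V_k$ is bijective on polynomials, which are dense. Finally, $\langle V_k^{-1}f,f\rangle\asymp\|V_k^{-1}f\|_{-1}^2\asymp\|f\|_1^2$. ∎

The second relation in (12) identifies the Hilbert space with reproducing kernel $E_k(x,\bar z)$, studied in [16], with $\mathcal F_1$, up to equivalence of norms.

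We now turn to individual eigenvalues. On the unit sphere define

$$\phi_n(\zeta)=\prod_\alpha(1+n|\alpha\cdot\zeta|^2)^{-k(\alpha)}.$$

Let $v(t)$ be the $d_n\zeta$-measure of $\{\phi_n>t\}$, and put $t_{n,i}=\sup\{t:v(t)\ge i\}$. Thus $t_{n,i}$ is the upper $i/D_n$-quantile of $\phi_n$.

**Theorem 3.** *Let $k\ge0$. Uniformly in $n\ge1$ and $1\le i\le D_n$,*

$$\Lambda_{n,i}\asymp t_{n,i}.$$

*In particular, $\Lambda_{n,D_n}\asymp n^{-\gamma}$ and $\Lambda_{n,1}\asymp n^{-\gamma_*}$, where $\gamma_*=\min_{\zeta\ne0}\sum_{\alpha:\,\alpha\cdot\zeta\ne0}k(\alpha)$.*

*Proof.* Write $\phi=\phi_n$. By (8) and (12),

$$\langle V_kf,f\rangle\asymp\int\phi\,|\langle f,u_\zeta\rangle|^2d_n\zeta\quad(f\in\mathcal P_n),\qquad \langle V_k^{-1}u_\zeta,u_\zeta\rangle\asymp\frac1{\phi(\zeta)}.\tag{16}$$

Lemma 8 in Appendix B gives a constant $K>1$ such that

$$v(Kt)\le v(t)/2\qquad\text{for }t\ge\min\phi.\tag{17}$$

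We first show that at least $v(t)/2$ eigenvalues are $\ge ct$. If $\phi(\zeta)>t$, then (16) and Markov's inequality show that the spectral measure of $V_k$ at $u_\zeta$ gives mass at least $1/2$ to $[ct,\infty)$. Integrating over $\zeta$ with (7) proves the claim.

Next we show that, for $t\ge\min\phi$, at most $Cv(t)$ eigenvalues exceed $Ct$. Let $C_1$ bound the ratio of the values of $\phi$ at points with $\delta\le1$. Let $Y$ be the operator with quadratic form $\int_{\{\phi>C_1t\}}\phi\,|\langle f,u_\zeta\rangle|^2d_n\zeta$. Then $V_k\le C(C_1t+Y)$ by (16).

Choose a maximal $1$-separated set $\{\zeta_l\}$ in $\{\phi>C_1t\}$. By (7),

$$\langle Yu_\zeta,u_\zeta\rangle\le C\sum_l\phi(\zeta_l)\,e^{-\delta(\zeta,\zeta_l)^2/2}.$$

Fix $0<a\le1$ with $K^a<2$. The balls of radius $1/2$ about the $\zeta_l$ are disjoint and lie in $\{\phi>t\}$. Jensen's inequality, subadditivity of the $a$-th power and (17) give

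$$\operatorname{tr}Y^a\le\int\langle Yu_\zeta,u_\zeta\rangle^a\,d_n\zeta\le C\sum_l\phi(\zeta_l)^a\le C\int_{\{\phi>t\}}\phi^a\,d_n\zeta\le Ct^av(t).$$

Hence $Y$ has at most $Cv(t)$ eigenvalues above $t$, which proves the claim.

Now put $t=t_{n,i}$, so that $t\ge\min\phi$. By (17), $v(2K^jt)<2^{-j}i$. For a large fixed $j$, the second claim therefore gives $\Lambda_{n,i}\le Ct$.

If $t/(2K)\ge\min\phi$, then $v(t/(2K))\ge2v(t/2)\ge2i$, and the first claim gives $\Lambda_{n,i}\ge ct$. Otherwise (16) gives $\Lambda_{n,i}\ge c\min\phi\ge ct/(2K)$.

Finally, $t_{n,D_n}=\min\phi\asymp n^{-\gamma}$. Also $t_{n,1}\asymp\max\phi$, because balls of a suitable fixed radius have measure at least $1$. Near any point of the sphere, the factors $|\alpha\cdot\zeta|$ that do not vanish at that point stay away from zero. Compactness then gives $\max\phi\le Cn^{-\gamma_*}$, and a point attaining $\gamma_*$ gives the reverse bound. ∎

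For translation-invariant polynomials in $N\ge3$ variables, apply the theorem to type $A$ inside the hyperplane $\sum x_i=0$. The eigenvalues then range from order $n^{-kN(N-1)/2}$ to order $n^{-k(N-1)}$.

### 4.2. Quadratic polynomials in type $A$

Let $X=N^{-1}\sum x_i$ and $x_i'=x_i-X$. By uniqueness, $V_k=1\otimes V_k'$, where the first factor acts on polynomials in $X$ and the second on polynomials in $x'$. For $V_k'$, the first entry of any contributing sequence in (9) is the reflection representation, for which $c_k=kN$. For $N\ge4$, Theorem 1 gives the following spectrum in degree two.

| Typical eigenfunction | Eigenvalue | Multiplicity |
|---|---|---|
| $X^2$ | $1$ | $1$ |
| $Xx_1'$ or $\sum_ix_i'^2$ | $1/(1+kN)$ | $N$ |
| $x_1'^2-x_2'^2$ | $2/[(1+kN)(2+kN)]$ | $N-1$ |
| $(x_1-x_2)(x_3-x_4)$ | $1/[(1+kN)(1+k(N-1))]$ | $N(N-3)/2$ |

The symmetric entries reproduce the quadratic formulas of [1].

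The same observation sharpens [1, Theorem 3] in all degrees at once. Let $V_\infty f(x)=f(X,\dots,X)$. By (9), $V_k'\le(1+kN)^{-1}$ in every positive degree, with equality in degree one. Hence the operator norm of $V_k-V_\infty$ on $\mathcal F_0$ is exactly $(1+kN)^{-1}$.

### 4.3. The $n\to\infty$ limit

Call $\zeta$ *regular* if $\alpha\cdot\zeta\ne0$ for all $\alpha$. Put

$$w_k(z)=\prod_\alpha|\alpha\cdot z|^{2k(\alpha)},\qquad M_k=(2\pi)^{-N/2}\int_{\mathbb R^N}w_k(x)e^{-|x|^2/2}dx.$$

In type $A$, Mehta's integral gives $M_k=\prod_{j=1}^N\Gamma(1+jk)/\Gamma(1+k)$.

**Theorem 4.** *Let $k\ge0$ be fixed. Locally uniformly in the regular unit vector $\zeta\in\mathbb C^N$,*

$$\Big\|n^\gamma V_ku_\zeta-\frac{M_k}{w_k(\zeta)}u_\zeta\Big\|=O(n^{-1/2}).\tag{18}$$

*For every bounded continuous function $\varphi$,*

$$\lim_{n\to\infty}\frac1{D_n}\sum_{i=1}^{D_n}\varphi(n^\gamma\Lambda_{n,i})=\int\varphi\Big(\frac{M_k}{w_k(\zeta)}\Big)d\zeta.\tag{19}$$

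*Proof.* Let $q=V_ku_\zeta$ and $b_n(\zeta)=\langle q,u_\zeta\rangle=F_n(\bar\zeta,\zeta)$. By (8) and (12), $b_n\asymp\phi_n$.

Take an orthonormal basis $\xi_2,\dots,\xi_N$ of $\{\xi:\xi\cdot\zeta=0\}$. Expanding $q$ in the unitary coordinates $\zeta\cdot x$ and $\bar\xi_l\cdot x$ gives

$$\|q-b_nu_\zeta\|^2\le\sum_l\|\partial_{\xi_l}q\|^2.$$

Since $T_{\xi_l}q=V_k\partial_{\xi_l}u_\zeta=0$, each $\partial_{\xi_l}q$ is a linear combination, with bounded coefficients, of the polynomials $(q-\sigma_\alpha q)/(\alpha\cdot x)$. These satisfy

$$\Big\|\frac{q-\sigma_\alpha q}{\alpha\cdot x}\Big\|^2\le10\int\frac{|q|^2}{1+|\alpha\cdot z|^2}\,d\mu.$$

To see this, expand $q$ in powers of $\alpha\cdot x$. On the left, the squared norm of the $j$-th component is multiplied by $2/j$ for odd $j$ and by $0$ for even $j$. In the integral, it is multiplied by at least $1/(2j+3)$, by Jensen's inequality.

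Applying (15) with $m=m_0$, and then (8), we obtain

$$\|V_ku_\zeta-b_nu_\zeta\|\le C\,b_n\,m_0(\sqrt n\zeta)^{1/2}=O(b_nn^{-1/2}).\tag{20}$$

It remains to evaluate $b_n$. Pairing with $u_{\sigma_\alpha\zeta}$ in (20) gives

$$r_\alpha:=\frac{F_n(\sigma_\alpha\bar\zeta,\zeta)}{b_n(\zeta)}=(1-|\alpha\cdot\zeta|^2)^n+O(n^{-1/2}).\tag{21}$$

Let $\xi$ be a unit vector with $\bar\xi\cdot\zeta=0$. The kernel $F_n(\bar\zeta',\zeta)$ is Hermitian, and $T_{\bar\xi}F_n(\cdot,\zeta)=0$. Hence the derivative of $\log(b_nw_k)$ in the real direction $\xi$ is

$$2\operatorname{Re}\sum_\alpha k(\alpha)\frac{\alpha\cdot\bar\xi}{\alpha\cdot\bar\zeta}\,r_\alpha.$$

This is $O(n^{-1/2})$, by (21) and the inequality $|\alpha\cdot\xi|^2\le2-|\alpha\cdot\zeta|^2$. The derivative in the remaining tangent direction $i\zeta$ vanishes. The regular part of the complex sphere is connected, so for any fixed regular $\zeta_0$,

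$$(b_nw_k)(\zeta)=(b_nw_k)(\zeta_0)\,\big(1+O(n^{-1/2})\big).$$

Choose $\zeta_0$ real and not parallel to a root. At $\zeta_0$, equations (5) and (21) give

$$\big(n+\gamma+O(n^{-1/2})\big)b_n=nb_{n-1}.$$

Therefore $n^\gamma b_n(\zeta_0)=b+O(n^{-1/2})$ for some $b>0$. It follows that $E_k(t\zeta_0,\zeta_0)=\sum_nb_n(\zeta_0)t^n/n!\sim bt^{-\gamma}e^t$ as $t\to\infty$.

Rösler and de Jeu [10] proved that, for real $x,y$ in the same open Weyl chamber,

$$\lim_{t\to\infty}t^\gamma e^{-t\,x\cdot y}E_k(tx,y)=\frac{M_k}{\sqrt{w_k(x)w_k(y)}}.$$

Thus $b=M_k/w_k(\zeta_0)$, and (18) follows from (20).

By (18), the spectral measure of $n^\gamma V_k$ at $u_\zeta$ converges to the point mass at $M_k/w_k(\zeta)$ for almost every $\zeta$. Formula (19) follows from (7) and dominated convergence. ∎

## 5. The Freezing Regime

In the table of Section 4.2, the eigenvalues decay at different rates as $k\to\infty$. The limit computed in [1] retains only the largest one. We now show that invariant theory determines all the rates.

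Let $I$ be the ideal generated by the $W$-invariant polynomials without constant term. For $0\le j\le n$, let $\mathcal P_{n,j}$ be the orthogonal complement of $I^{j+1}\cap\mathcal P_n$ in $I^j\cap\mathcal P_n$. By Chevalley's theorem [25], the invariants form a polynomial algebra with homogeneous generators, of degrees $d_1,\dots,d_N$ say, and all polynomials form a free module over it. Hence

$$\sum_{n,j}\dim\mathcal P_{n,j}\;q^nu^j=\prod_{i=1}^N\frac{1-q^{d_i}}{(1-q)(1-uq^{d_i})}.\tag{22}$$

Suppose that $k(\alpha)>0$ for all $\alpha$. Then $\kappa=\min_{\chi\ne1}c_k(\chi)$ is positive. Let $\nu(\boldsymbol\chi)$ be the number of trivial characters in $\boldsymbol\chi$, and let $B_j$ be the compression to $\mathcal P_{n,j}$ of

$$\sum_{\nu(\boldsymbol\chi)=j}\Big(\prod_{i:\chi_i\ne1}\frac i{c_k(\chi_i)}\Big)\Pi_{\boldsymbol\chi}.$$

**Theorem 5.** *Fix $R$, a positive multiplicity $k$ and a degree $n$. Each $B_j$ is positive definite. There is $C=C(R,N,k,n)$ such that, on $\mathcal P_n$ and for $\theta\ge1$,*

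$$(1-C\theta^{-1/2})\bigoplus_j\theta^{j-n}B_j\;\le\;V_{\theta k}\;\le\;(1+C\theta^{-1/2})\bigoplus_j\theta^{j-n}B_j.\tag{23}$$

*Thus, as $\theta\to\infty$, exactly $\dim\mathcal P_{n,j}$ eigenvalues have order $\theta^{j-n}$, and their leading coefficients are the eigenvalues of $B_j$. Moreover, at most $\dim(I^{j+1}\cap\mathcal P_n)$ eigenvalues of $V_k$ on $\mathcal P_n$ exceed $\prod_{i=j+1}^ni/(i+\kappa)$.*

*Proof.* The ranges of the $P_{\boldsymbol\chi}$ with $\nu(\boldsymbol\chi)\ge j$ together span

$$\sum_{0<i_1<\dots<i_j\le n}\mathbb T_{i_1}^W\otimes\mathbb T_{i_2-i_1}^W\otimes\dots\otimes\mathbb T_{i_j-i_{j-1}}^W\otimes\mathbb T_{n-i_j}.$$

The map $S$ sends invariant tensors onto invariant polynomials. Therefore

$$S\Big(\bigoplus_{\nu(\boldsymbol\chi)\ge j}\operatorname{ran}P_{\boldsymbol\chi}\Big)=I^j\cap\mathcal P_n.\tag{24}$$

If $f\perp I^{j+1}$, then $\Pi_{\boldsymbol\chi}f=0$ whenever $\nu(\boldsymbol\chi)>j$. Every remaining coefficient in (9) is at most $\prod_{i>j}i/(i+\kappa)$. The min–max principle gives the last assertion.

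If $f\in\mathcal P_{n,j}$ and $\langle B_jf,f\rangle=0$, then $P_{\boldsymbol\chi}S^*f=0$ whenever $\nu(\boldsymbol\chi)\ge j$. By (24), $f\perp I^j$, so $f=0$. Thus $B_j$ is positive definite.

Let $Z$ act on $\mathcal P_{n,j}$ as the scalar $\theta^{(n-j)/2}$. A term of (9) for $V_{\theta k}$ with $\nu(\boldsymbol\chi)=j$ has a coefficient of order $\theta^{j-n}$. By (24), it contributes to the block $(a,b)$ of $ZV_{\theta k}Z$ only if $a,b\ge j$. That contribution is $O(\theta^{j-(a+b)/2})$. Hence

$$ZV_{\theta k}Z=\bigoplus_jB_j+O(\theta^{-1/2}),$$

which implies (23). ∎

In type $A$ the eigenvalues become explicit when there are many particles. Let $p_\lambda=\prod_r\sum_ix_i^{\lambda_r}$, and let $\ell(\lambda)$ be the number of parts of the partition $\lambda$. For a partition $\eta$ with $a$ parts, let $\mathcal K_\eta$ consist of the polynomials

$$\sum_{i_1,\dots,i_a}H(i_1,\dots,i_a)\,x_{i_1}^{\eta_1}\cdots x_{i_a}^{\eta_a},$$

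where $H$ vanishes when two indices coincide, has zero sum over each index, and is symmetric in indices with equal exponents. An example is $\prod_r(x_{2r-1}^{\eta_r}-x_{2r}^{\eta_r})$. Put $\mathcal K_\emptyset=\mathbb C$. With $(y)_m=y(y+1)\cdots(y+m-1)$, define

$$\Lambda_{\eta,\lambda}=\prod_r\frac{\eta_r!}{(1+kN)_{\eta_r}}\;\prod_r\frac{(\lambda_r-1)!}{(1+kN)_{\lambda_r-1}}.\tag{25}$$

Related Pochhammer factors occur in the coefficient asymptotics for symmetric functions in [14, 15].

**Theorem 6.** *Consider type $A$, fix $n$, and let $N\ge N_0(n)$. There are mutually orthogonal projections $Q_{\eta,\lambda}$ on $\mathcal P_n$, indexed by pairs of partitions with $|\eta|+|\lambda|=n$, which have sum $1$ and do not depend on $k$. The projection $Q_{\eta,\lambda}$ has rank $\dim\mathcal K_\eta$ and is within $C_nN^{-1/2}$ of the orthogonal projection onto $p_\lambda\mathcal K_\eta$. For every $k\ge0$, the operator $V^\circ=\sum\Lambda_{\eta,\lambda}Q_{\eta,\lambda}$ satisfies*

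$$(1-C_nN^{-1/2})\,V^\circ\le V_k\le(1+C_nN^{-1/2})\,V^\circ.\tag{26}$$

*Hence the eigenvalues of $V_k$ on $\mathcal P_n$ are $\Lambda_{\eta,\lambda}(1+O_n(N^{-1/2}))$, each counted $\dim\mathcal K_\eta$ times, uniformly in $k$.*

*Proof.* Here and in Appendix C, constants depend only on $n$, and $\epsilon=N^{-1/2}$. Put $\kappa=kN$.

The *depth* $h$ of a character $\chi$ of $S_N$ is the number of boxes below the first row of its diagram. Constituents of $\mathbb T_j$ have depth at most $j$. The sum of all transpositions acts by the sum of the contents of the diagram (see [26]), which gives

$$kh(N-h+1)\le c_k(\chi)\le khN.\tag{27}$$

For $\mathbf h\in\{0,\dots,n\}^n$, let $\Pi_{\mathbf h}$ be the sum of the $\Pi_{\boldsymbol\chi}$ with depth sequence $\mathbf h$. Let $\nu(\mathbf h)$ be the number of zeros in $\mathbf h$. By (9) and (27),

$$\widetilde V\le V_k\le(1+C/N)\widetilde V,\qquad\text{where}\quad\widetilde V=\sum_{\mathbf h}g(\mathbf h)\Pi_{\mathbf h},\quad g(\mathbf h)=\prod_j\frac j{j+\kappa h_j}.$$

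A *layout* of type $\tau=(\eta,\lambda)$ is a partition of $\{1,\dots,n\}$ into labelled *open* blocks of sizes $\eta_r$ and labelled *closed* blocks of sizes $\lambda_r$. Its *profile* $\mathbf h$ is defined by letting $h_j$ count the open blocks with $\min\le j$ and the closed blocks with $\min\le j<\max$. Let $\mathbb P_\tau$ be the law of the profile of a uniformly chosen layout. If $h_j=0$, then $j$ ends a closed block. So $\mathbb P_\tau(\mathbf h)>0$ implies $\nu(\mathbf h)\le\ell(\lambda)$.

By Lemma 9 in Appendix C, the spaces $p_\lambda\mathcal K_\eta$ are orthogonal up to $O(\epsilon)$, and those with $\ell(\lambda)\ge j$ span $I^j\cap\mathcal P_n$. Orthogonalize them in order of decreasing $\ell(\lambda)$, and call the resulting projections $Q_\tau$. These have the stated ranks and the stated distance from the original projections. Also, $Q_{\ge j}=\sum_{\ell(\lambda)\ge j}Q_\tau$ projects onto $I^j\cap\mathcal P_n$.

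By Lemma 9(iii), the self-adjoint operator

$$Y_{\mathbf h}=\Pi_{\mathbf h}-\sum_\tau\mathbb P_\tau(\mathbf h)Q_\tau$$

has norm $O(\epsilon)$. By (24), its range lies in $I^{\nu}$, where $\nu=\nu(\mathbf h)$. We also have $g(\mathbf h)\le n!(1+\kappa)^{\nu-n}$ and $\Lambda_{\eta,\lambda}\ge(1+\kappa)^{\ell(\lambda)-n}$. Therefore

$$\pm g(\mathbf h)Y_{\mathbf h}\le C\epsilon(1+\kappa)^{\nu-n}Q_{\ge\nu}\le C\epsilon V^\circ.$$

To prove (26), it remains to check that $\sum_{\mathbf h}\mathbb P_\tau(\mathbf h)g(\mathbf h)=\Lambda_\tau$.

Generate a uniform layout by giving the members of the blocks independent uniform times in $(0,1)$ and ranking them. The ordered times $t_1<\dots<t_n$ are independent of the layout. By the scalar form of (10), the sum equals $\mathbb E\prod_j(t_j/t_{j+1})^{\kappa h_j}$, where $t_{n+1}=1$.

This product telescopes into independent factors, namely $t_{\min}^\kappa$ for each open block and $(t_{\min}/t_{\max})^\kappa$ for each closed block. For a block of size $m$, their means are $m!/(1+\kappa)_m$ and $(m-1)!/(1+\kappa)_{m-1}$. This gives (25). ∎

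The projections $Q_{\eta,\lambda}$ commute with $S_N$, and $\mathcal K_\eta$ contains no non-zero symmetric polynomial unless $\eta=\emptyset$. Consequently, in degree $n$ the matrix of [1, Theorem 2] has one eigenvalue for each partition $\lambda$ of $n$, equal to

$$\big(1+O_n(N^{-1/2})\big)\prod_r\frac{(\lambda_r-1)!}{(1+kN)_{\lambda_r-1}}.$$

This one formula covers high temperature, fixed $\beta$ and the freezing regime.

## 6. Concluding Remarks

The description of $V_k$ in [1] concerns symmetric polynomials in type $A$ and gives matrix entries. Theorems 1–4 apply to all polynomials and all finite reflection groups. They give the range of $V_k$ on the spaces $\mathcal F_s$, the size of each eigenvalue, and the exact large-degree law. Theorems 5 and 6 extend the strong coupling limit of [1] from the top eigenvalue to the whole spectrum.

We have not obtained closed expressions for individual eigenvalues at general finite $n$ and $N$. The constants in Theorems 2–4 depend on the root system and the multiplicity, while those in (23) and (26) depend on the degree. The crossover in which $n$ and $k$ grow together is not covered.

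## Appendix A. Estimates for exponential vectors

**Lemma 7.** *Let $\varepsilon=\pm1$. There are step functions $a_z$, Borel in $z$, such that $\int_0^1a_z=z$, the vector $\mathbf e(a_z)$ lies in the domain of $G^\varepsilon$, and (14) holds. For $\varepsilon=-1$ one may take $a_z\equiv z$.*

*Proof.* **The paths.** Put $y_\alpha=|\alpha\cdot z|^2$. For $\varepsilon=-1$ let $a_z\equiv z$. For $\varepsilon=1$ and $t\le1/2$, let $a_z(t)$ be the orthogonal projection of $z$ onto

$$\{\xi:\ \alpha\cdot\xi=0\ \text{ for all }\alpha\text{ with }ty_\alpha\le1\}.$$

The difference $z-a_z(t)$ lies in the span of these roots and has the same products with them as $z$. There are finitely many sets of roots, so

$$|z-a_z(t)|^2\le C\sum_{\alpha:\,ty_\alpha\le1}y_\alpha.$$

The right side is at most $C/t$, and its integral over $t$ is bounded. For $t>1/2$ set $a_z(t)=z+2\int_0^{1/2}(z-a_z)$.

In both cases $a_z$ has mean $z$, and

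$$|a_z(t)-z|\le Ct^{-1/2},\qquad \int_0^1|a_z|^2=|z|^2+\int_0^1|a_z-z|^2\le|z|^2+C.\tag{A.1}$$

If $\varepsilon=1$, then $a_z(t)$ is fixed by $W$ for $t$ below some $t_0>0$. The factors of $G_t$ with $t_j<t_0$ then act trivially on $\bigotimes_ja_z(t_j)$. The product of the others has norm at most $t_0^{-2\gamma}$. This proves the domain assertion and justifies the termwise operations below. For $\varepsilon=-1$ they are justified by $G_t^{-1}\le1$.

**A differential system.** For $a=a_z$, $a'=a_{z'}$ and $g\in W$, define

$$\Phi_g(t)=\sum_{n\ge0}\int_{\Delta_n(t)}\Big\langle G_t^\varepsilon\bigotimes_jga(t_j),\ \bigotimes_ja'(t_j)\Big\rangle\,dt_1\cdots dt_n.$$

Then $\Phi_g(0+)=1$, and $\Phi_1(1)$ is the inner product in (14). Differentiating the boundary $t_n=t$ and the matrix $G_t^\varepsilon$ gives, outside finitely many times,

$$\frac{d\Phi_g}{dt}=(ga\cdot\overline{a'})\,\Phi_g+\frac\varepsilon t\sum_\alpha k(\alpha)(\Phi_g-\Phi_{\sigma_\alpha g}).\tag{A.2}$$

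The matrix $G_t$ is positive and commutes with $g^{[n]}$. By the Cauchy–Schwarz inequality,

$$|\Phi_g^{a,a'}|^2\le\Phi_1^{a,a}\,\Phi_1^{a',a'}.\tag{A.3}$$

**The diagonal.** Let $a'=a$ and $r_\alpha=\Phi_{\sigma_\alpha}/\Phi_1$, which lies in $[-1,1]$. Equations (A.2) and (A.3) give

$$\frac d{dt}\log\Phi_1=|a|^2+\frac\varepsilon t\sum_\alpha k(\alpha)(1-r_\alpha),\qquad \Big|\frac{dr_\alpha}{dt}+|\alpha\cdot a|^2r_\alpha\Big|\le\frac{2\gamma}t.\tag{A.4}$$

If $ty_\alpha$ exceeds a large constant, then (A.1) gives $|\alpha\cdot a|^2\ge y_\alpha/4$ on $[t/2,t]$. Integrating the inequality in (A.4) over this interval yields

$$|r_\alpha(t)|\le e^{-ty_\alpha/8}+\frac{16\gamma}{ty_\alpha}\le\frac C{ty_\alpha}.$$

For smaller $ty_\alpha$ the final bound follows from $|r_\alpha|\le1$. With $t_\alpha=\min(1/2,1/y_\alpha)$, we conclude that

$$\int_{t_\alpha}^{1/2}(1-r_\alpha)\frac{dt}t=\log(1+y_\alpha)+O(1).$$

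The integral over $(0,t_\alpha)$ is non-negative. When $\varepsilon=1$ it vanishes, because $\sigma_\alpha a=a$ on that interval. For both signs, (A.4) therefore gives

$$\Phi_1(1/2)\le C\,\omega(z)^\varepsilon\exp\int_0^{1/2}|a|^2.\tag{A.5}$$

**Off the diagonal.** Put $\Psi_g=\Phi_g\exp\big(-\frac12\int_0^t(|a|^2+|a'|^2)\big)$. By (A.3) and (A.5),

$$\|\Psi(1/2)\|_{\ell^2(W)}\le C\big(\omega(z)\omega(z')\big)^{\varepsilon/2}.$$

Since $2\operatorname{Re}(ga\cdot\overline{a'})-|a|^2-|a'|^2=-|ga-a'|^2$, equation (A.2) gives

$$\frac d{dt}\|\Psi\|^2\le\Big(-d(a(t),a'(t))^2+\frac{4\gamma}t\Big)\|\Psi\|^2.$$

On $[1/2,1]$ we have $d(a(t),a'(t))^2\ge\frac12d(z,z')^2-C$, by (A.1). Hence $\|\Psi(1)\|\le Ce^{-d(z,z')^2/8}\|\Psi(1/2)\|$. Together with the second bound in (A.1), this proves (14). ∎

## Appendix B. Level sets of $\phi_n$

**Lemma 8.** *Inequality (17) holds with $K$ independent of $n$.*

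*Proof.* Work on projective space with its usual metric and the doubling measure $d\zeta$. Let $f=\log\phi_n$. We claim that every ball $B$ satisfies

$$\int_B\big(f-\inf_Bf\big)\,d\zeta\le C|B|.\tag{B.1}$$

The integrand is at most $2\sum_\alpha k(\alpha)\log\big(\sup_B|\alpha\cdot\zeta|/|\alpha\cdot\zeta|\big)$, which does not depend on $n$. The function $|\alpha\cdot\zeta|$ is comparable to the distance to a complex hyperplane.

Let $r$ be the radius of $B$, which we may assume is at most the diameter of the space. If the centre is at distance at least $2r$ from the hyperplane, the corresponding logarithm is bounded. Otherwise $\sup_B|\alpha\cdot\zeta|\le Cr$, and the part of $B$ within distance $ur$ of the hyperplane has relative measure $O(u^2)$. In both cases the logarithm has bounded mean, which proves (B.1).

For $t\ge\min\phi_n$, the open set $U=\{\phi_n>t\}$ has non-empty complement. Apply Vitali's covering lemma to the balls $B(\zeta,\operatorname{dist}(\zeta,U^c))$ with $\zeta\in U$. This gives disjoint balls $B_l\subset U$ whose fivefold enlargements cover $U$. Each enlargement meets $U^c$, so $\inf_{5B_l}f\le\log t$. By (B.1),

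$$\int_U(f-\log t)\,d\zeta\le C\sum_l|5B_l|\le C'|U|.$$

Markov's inequality gives (17) with $K=e^{2C'}$. ∎

## Appendix C. Products of power sums

**Lemma 9.** *In the setting of Theorem 6, the following statements hold.*

*(i) $I^j\cap\mathcal P_n=\sum_{\ell(\lambda)\ge j}p_\lambda\mathcal K_\eta$, where $|\eta|+|\lambda|=n$.*

*(ii) Unit vectors in two different spaces $p_\lambda\mathcal K_\eta$ have inner product $O(\epsilon)$.*

*(iii) If $f\in p_\lambda\mathcal K_\eta$, then $\|\Pi_{\mathbf h}f-\mathbb P_{\eta,\lambda}(\mathbf h)f\|\le C\epsilon\|f\|$.*

*Proof.* (i) Consider functions on tuples of distinct indices. The orthogonal complement of the zero-sum functions is spanned by functions that do not depend on one of the indices. If the omitted index is the $r$-th, the associated polynomial is a multiple of $p_{\eta_r}$ plus monomials involving fewer variables.

Induction on the degree, and then on the number of variables in a monomial, shows that the spaces $p_\lambda\mathcal K_\eta$ span all polynomials. The power sums generate $I$, so (i) follows.

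(ii) Let $a=\ell(\eta)$ and $b=\ell(\lambda)$, and let $H$ define $q\in\mathcal K_\eta$. For a layout $A=(A_1,\dots,A_{a+b})$, with the open blocks listed first, set

$$\xi_A=N^{-b/2}\sum_{i_1,\dots,i_{a+b}}H(i_1,\dots,i_a)\bigotimes_re_{i_r}^{\otimes A_r},$$

where the basis vector $e_{i_r}$ occupies the positions in $A_r$. Then $\|\xi_A\|=\|H\|$. The polynomial $f=S\xi_A=N^{-b/2}p_\lambda q/\sqrt{n!}$ does not depend on $A$, and $S^*f$ is the average of the $\xi_A$.

The part of $\xi_A$ in which two indices coincide has norm $O(\epsilon)\|H\|$. Consider two such tensors, possibly of different types.

- If their underlying set partitions differ, they are orthogonal up to relative error $O(\epsilon)$.
- If the set partitions agree but the collections of open blocks differ, they are exactly orthogonal, by the zero-sum condition.
- If both agree and the tensors come from the same $H$, they are equal, by the symmetry of $H$.

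It follows that $\|f\|\asymp\|H\|$ for large $N$, and then that (ii) holds.

(iii) Fix $j$, and let $h=h_j$ be the corresponding entry of the profile of $A$. Closed blocks contained in $\{1,\dots,j\}$ are invariant tensor factors and can be set aside. Exactly $h$ other blocks meet $\{1,\dots,j\}$. For the action of $S_N$ on the first $j$ positions, we may thus regard $\xi_A$ as an element of $(\mathbb C^N)^{\otimes h}\otimes\mathcal Y$, with trivial action on $\mathcal Y$.

Let $L_1$ denote $L$ with $k=1$, and let $J_r$ project the $r$-th factor onto constant vectors. On tensors with distinct indices,

$$L_1=N\sum_{r=1}^h(1-J_r)+O(\sqrt N)\tag{C.1}$$

in operator norm. Indeed, $L_1=N(1-J)$ on $\mathbb C^N$, and the only discrepancy comes from transpositions exchanging two of the indices present. For each pair of factors, this discrepancy is a signed sum of four maps: the identity, the flip, and the maps sending $e_i\otimes e_l$ to $e_i\otimes e_i$ and to $e_l\otimes e_l$. Each has norm at most $\sqrt N$.

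For an open block contained in $\{1,\dots,j\}$, the zero-sum condition gives $J_r\xi_A=0$. For a block extending beyond $j$, the index is also recorded in $\mathcal Y$, so $\|J_r\xi_A\|=\epsilon\|\xi_A\|$.

By (27), $\|L_1\|\le hN$ on this space. Since $\xi_A$ is within $O(\epsilon)\|H\|$ of a tensor with distinct indices, (C.1) gives

$$\|(N^{-1}L_1^{[j]}-h_j)\xi_A\|\le C\epsilon\|H\|.$$

Again by (27), $N^{-1}L_1^{[j]}$ equals the depth up to $O(1/N)$ on each isotypic component. Hence $\xi_A$ lies within $O(\epsilon)\|H\|$ of the subspace whose depth sequence is the profile of $A$. Projecting onto depth sequence $\mathbf h$, averaging over $A$ and applying $S$ gives (iii). ∎
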